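# Limits of secondary neighborhoods for some scheduling problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Brucker, Hurink and Werner connected the locally optimal solutions of $P2\|C_{\max}$, $1|prec|\sum C_i$ and $1\|\sum T_i$ by secondary neighborhoods that can be listed in polynomial time. We study how far the underlying primary neighborhoods can be enlarged, assuming $\mathrm P\ne\mathrm{NP}$.

For fixed $m\ge 2$ identical machines, with moves of at most $k$ jobs ($k$ fixed) and lexicographic comparison of the sorted loads, we give a complete answer. A strongly connected polynomial secondary neighborhood exists if and only if $m=2$ and $k\le2$. One in which an optimum is always reachable exists if and only if $k=1$ or $m=k=2$. Even this weaker property is unattainable for $1|prec|\sum C_i$ if a primary move may reinsert one job anywhere, and for $1\|\sum T_i$ if it may reinsert three.

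## 1. Introduction

Consider a scheduling problem with feasible set $\mathscr S_1$ and a *primary* neighborhood $\mathscr N_1$, and let $\mathscr S_2$ be the set of its local optima. A *secondary* neighborhood assigns a set $\mathscr N_2(s)\subseteq\mathscr S_2$ to each $s\in\mathscr S_2$. We call it

- *polynomial* if $\mathscr N_2(s)$ can be listed in polynomial time, given the instance and $s$;
- *strongly connected* if every element of $\mathscr S_2$ can be reached from every other;
- *weakly connected* if an optimal solution can be reached from every element of $\mathscr S_2$.

Without weak connectivity there are starting points from which no search strategy on $\mathscr N_2$ finds an optimum, however long it runs.

Brucker, Hurink and Werner [2] constructed strongly connected polynomial secondary neighborhoods for three problems. Their primary moves are the smallest natural ones: one job changes its machine, or two adjacent jobs change places. Larger primary moves would shrink $\mathscr S_2$ further. We ask whether the remaining local optima can still be connected.

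For $m$ identical machines let a primary move reassign at most $k$ jobs, where $m$ and $k$ are fixed. Schedules are compared lexicographically by their loads, sorted in nonincreasing order. For $m=2$ this is just comparison by makespan. If $\mathrm P\neq\mathrm{NP}$, the best connectivity that a polynomial secondary neighborhood can have is as follows.

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $m=2$ | strong [2] | strong (Theorem 2.1) | none (Theorem 2.2) |
| $m\ge3$ | weak only (Theorems 3.1, 3.2) | none (Theorem 3.3) | none (Theorem 3.3) |

Under the same assumption, weak connectivity is impossible for $1|prec|\sum C_i$ with reinsertion of one job (Theorem 4.1) and for $1\|\sum T_i$ with reinsertion of three jobs (Theorem 5.1). The negative results cover all polynomial secondary neighborhoods, whether or not they consist of a perturbation and a descent. The assumption is necessary: if $\mathrm P=\mathrm{NP}$, one can compute the cyclic successor of $s$ in a lexicographic listing of $\mathscr S_2$.

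The sequel [3] of [2] constructs secondary neighborhoods for further problems, including $Pm\|C_{\max}$. Theorem 3.1 is in the same spirit and is included only to complete the table. Rohwedder, Safari and Vredeveld [11] showed that iterative improvement on two machines takes $O(n^4)$ steps for $k=2$ and can take exponentially many for $k=3$. This concerns reaching one local optimum rather than passing between them. Kobayashi, Kurita and Yamaguchi [8] proved that finding a second local optimum is NP-hard for several graph and satisfiability problems. Like them, we build instances with obvious local optima and possibly a hidden one. To exclude weak connectivity, the hidden one must also be better than the obvious ones.

The following lemma is a form of a standard argument from enumeration (see [9, 13]).

**Lemma 1.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let membership in $\mathscr S_2$ be decidable in polynomial time. Suppose that a polynomial algorithm maps each instance of an NP-complete problem to a scheduling instance with $\mathscr S_2\neq\emptyset$ and a list $F$ of solutions, such that $\mathscr S_2\subseteq F$ for every no-instance.*

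*(a) If $\mathscr S_2\not\subseteq F$ for every yes-instance, no polynomial secondary neighborhood is strongly connected.*

*(b) If $F$ contains no optimal solution for every yes-instance, no polynomial secondary neighborhood is weakly connected.*

**Proof.** Suppose that such a neighborhood exists. If $F\cap\mathscr S_2=\emptyset$, we have a yes-instance. Otherwise list $\mathscr N_2(s)$ for all $s\in F\cap\mathscr S_2$. For a no-instance all these neighbors belong to $F$. For a yes-instance some path leaves $F$, so one of them does not. This decides the NP-complete problem. □

We use the NP-complete problems SATISFIABILITY, INDEPENDENT SET and PARTITION [7]. An instance of PARTITION always consists of positive integers $a_1,\dots,a_r$ with even sum $2b$, and asks for a subset with sum $b$. Some constructions use rational data, which can be scaled to integers.

Sections 2 and 3 treat parallel machines, and Sections 4 and 5 the two single machine problems.

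## 2. The problem $P2\|C_{\max}$

A schedule assigns $n$ jobs with processing times $p_j>0$ to machines $M_1$ and $M_2$. With loads $s_1,s_2$ and $\Delta=s_1-s_2$, minimizing the makespan means minimizing $|\Delta|$. A primary move reassigns at most $k$ jobs.

### 2.1. Moves of two jobs

Let $k=2$. A *transfer* moves one job or interchanges two jobs on different machines. If moving two jobs off the same machine improves a schedule, so does moving one of them. Hence $\mathscr S_2$ consists of the schedules that no transfer improves.

The proof for $k=1$ in [2] corrects long jobs first, while the descent moves short jobs first. We apply this idea to the gaps between the processing times, using the familiar ordering of subsets by partial counts (see [10]).

Let $q_1>\dots>q_r$ be the distinct processing times and $n_1,\dots,n_r$ their multiplicities. Put $q_{r+1}=0$ and $\delta_i=q_i-q_{i+1}$. The *profile* $h$ of a schedule gives the number $h_i$ of jobs on $M_1$ with processing time at least $q_i$. With $h_0=0$, the set of profiles is
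$$\mathscr H=\{h\in\mathbb Z^r\mid 0\le h_i-h_{i-1}\le n_i \text{ for all } i\},$$
and
$$\Delta(h)=2\sum_i\delta_ih_i-\sum_jp_j .$$

Let $1_{[a,b)}$ be the indicator vector of $\{a,\dots,b-1\}$, where $1\le a<b\le r+1$, and let $e_j$ be the $j$th unit vector. A transfer that changes the profile adds or subtracts some $1_{[a,b)}$. It interchanges jobs of lengths $q_a$ and $q_b$ or, if $b=r+1$, moves a job of length $q_a$. Conversely, every such change within $\mathscr H$ can be made by a transfer. Renaming the machines reverses all inequalities between profiles, and we use this symmetry freely.

**Lemma 2.1.** *Let $g,h\in\mathscr H$, and let $[a,b)$ be a maximal nonempty interval of indices $i$ with $g_i>h_i$. Then $h+1_{[a,b)}\in\mathscr H$, and $g-e_j\in\mathscr H$ for some $j\in[a,b)$.*

**Proof.** By maximality,
$$g_a-g_{a-1}>h_a-h_{a-1},\qquad g_b-g_{b-1}<h_b-h_{b-1}\quad\text{if } b\le r. \tag{2.1}$$
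This gives the first claim. By (2.1) there is a largest $j\in[a,b)$ with $g_j-g_{j-1}>0$. If $j<r$, then $g_{j+1}-g_j<n_{j+1}$: for $j+1<b$ the difference is zero, and for $j+1=b$ we use (2.1). Thus $g-e_j\in\mathscr H$. □

A change $h\to h\pm e_j$ within $\mathscr H$ is a *step with index $j$*. Suppose that a transfer $g\to g-1_{[a,b)}$ improves $g$, so that $\delta_a+\dots+\delta_{b-1}<\Delta(g)$. Lemma 2.1 gives a step $g\to g-e_j$ with $j\in[a,b)$, which improves $g$ as well. Therefore a schedule belongs to $\mathscr S_2$ if and only if no step improves its profile.

Write $i\prec j$ if $\delta_i<\delta_j$, or if $\delta_i=\delta_j$ and $i<j$. The procedure *localopt* repeatedly performs the improving step with the $\prec$-smallest index, until there is none.

While $\Delta$ keeps its sign, $\sum h_i$ is strictly monotone. A step with index $j$ that reverses the sign leaves $|\Delta|<\delta_j$, so $j$ is never used again. Hence *localopt* stops after $O(n^3)$ steps, and
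$$OP_2=\{localopt\circ\tau\mid\tau\text{ is a transfer}\}$$
defines a polynomial secondary neighborhood with $O(n^2)$ operators.

**Lemma 2.2.** *Let $g$ be any locally optimal profile. If localopt passes from $h$ to $h-e_j$, then $h_l>g_l$ for some $l\succeq j$. If it passes to $h+e_j$, then $h_l<g_l$ for some $l\succeq j$.*

**Proof.** By symmetry we consider only the first case, where $\Delta(h)>\delta_j$.

If $h_i>g_i$ for some $i$, Lemma 2.1 with the roles exchanged gives an $l$ with $h_l>g_l$ and $h-e_l\in\mathscr H$. For $l\prec j$ this step would be improving and would have been preferred. So $l\succeq j$.

Otherwise $h\le g$, and $h\ne g$ because $h$ can be improved. Lemma 2.1 gives an $l$ with $g_l>h_l$ and $g-e_l\in\mathscr H$. Since $\Delta(g)\ge\Delta(h)+2\delta_l>\delta_l$, this step improves $g$, a contradiction. □

**Theorem 2.1.** *For $m=k=2$ the secondary neighborhood defined by $OP_2$ is strongly connected and has diameter at most $n^2+n$.*

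**Proof.** Let $h\ne g$ be the profiles of the current and the desired local optimum. Let $i$ be the $\prec$-largest index at which they differ, say $h_i<g_i$. Apply the transfer $h\to h+1_{[a,b)}$ of Lemma 2.1 with $i\in[a,b)$. It reduces $|g_i-h_i|$ by one and changes no coordinate $l\succ i$.

Now run *localopt*. As long as the profile agrees with $g$ at all $l\succ i$, Lemma 2.2 shows that the next step has an index $j\preceq i$. So this agreement persists. If $j=i$, the index $l$ of Lemma 2.2 equals $i$, and the step moves $h_i$ towards $g_i$.

After at most $n$ operators the profiles therefore agree at all $l\succeq i$, and after at most $rn$ operators they are equal. At most $n$ interchanges of equally long jobs then produce the desired schedule. After each of these, *localopt* does nothing. □

A breadth-first search of this neighborhood gives the following.

**Corollary 2.1.** *The two-machine schedules that no move of at most two jobs improves can be listed with polynomial delay.*

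### 2.2. Moves of three jobs

**Theorem 2.2.** *Let $m=2$ and let $k\ge3$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial secondary neighborhood is weakly connected.*

**Proof.** Take a formula with $N$ variables and $t\ge2$ clauses, and put $R=Nt+1$. We define *items*, each having a price and one entry for each clause. Entries not mentioned are zero.

- Group $0$ consists of $z_0,\dots,z_t$. Item $z_u$ has entry $-1$ in clauses $1,\dots,u$. Its price is $u$ if $u<t$, and $-R$ if $u=t$. We call $z_0$ the *null item* of this group.
- Group $i$, for $1\le i\le N$, has a null item of price $0$. For each literal $\ell$ of variable $i$, and each $u\ge1$ up to the number of clauses containing $\ell$, it also has an item $(\ell,u)$. This item has price $u$ and entry $+1$ in the first $u$ clauses containing $\ell$.
- Each clause has $N$ *slack items* with price $0$ and entry $-1$ in that clause.

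To a set $X$ of items we assign digits $E_0,\dots,E_L$, where $L=N+t+1$:

- for $0\le i\le N$, $E_i$ is the number of items of group $i$ in $X$, minus one;
- for $1\le j\le t$, $E_{N+j}$ is the sum of the entries of $X$ in clause $j$;
- $E_L$ is $R$ plus the total price of $X$.

Let $\Lambda$ be $R$ times one more than the number of items, so that $|E_i|\le\Lambda$ always. Put $W=4\Lambda+1$ and
$$D(X)=\sum_{i=0}^L E_i(X)\,W^{L-i}.$$
The digits after $E_l$ contribute less than $W^{L-l}/4$ in absolute value. So $|D|$ decreases whenever $E_0,\dots,E_{l-1}$ remain zero and $|E_l|$ decreases.

We have $D(X)=D(\emptyset)+\sum_{a\in X}w_a$, where $w_a\ne0$ because its first nonzero digit is $\pm1$. The number $w^*=D(\emptyset)+D(\text{all items})$ has leading digit $t-1$ and is positive. Create a job of length $w^*$ and, for each item $a$, a job of length $|w_a|$. Name the machines so that the first job is on $M_1$. Let $a\in X$ mean that its job is on $M_1$ if $w_a>0$, and on $M_2$ if $w_a<0$. Then $\Delta=2D(X)$, and adding or removing up to three items in total is a primary move.

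Let $X_0$ be the set of null items, so that $D(X_0)=R$. Let $F$ consist of the corresponding schedule and its mirror image.

Suppose the formula has a satisfying assignment. Choose $z_t$, and for each true literal $\ell$ the item $(\ell,u)$ with $u$ maximal, or the null item if $\ell$ does not occur. Add slack items to make all clause digits zero. Then $0\le D\le Nt<R$, so $F$ contains no optimal schedule.

Now suppose that the formula is unsatisfiable and $X$ is locally optimal. Assume that one of $E_0,\dots,E_{L-1}$ is nonzero, and let $E_l$ be the first.

*Case 1: $l\le N$.* Add or remove one item of group $l$.

*Case 2: $l=N+j$ and $E_l>0$.* The set $X$ has one item from each group, so it has at most $N$ entries $+1$ in clause $j$. Hence some slack item of this clause is not in $X$. Add it.

*Case 3: $l=N+j$ and $E_l<0$.* If $X$ contains a slack item of clause $j$, remove it. Otherwise $E_l=-1$ and $X$ contains some $z_u$ with $u\ge j$. Replace it by $z_{j-1}$.

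In each case $|E_l|$ decreases and the earlier digits remain zero, a contradiction. Thus $E_0=\dots=E_{L-1}=0$.

If $z_t\in X$, the literals chosen in groups $1,\dots,N$ would satisfy all clauses. So $z_t\notin X$, and $D(X)$ is $R$ plus a sum of nonnegative prices. If $z_u\in X$ with $u\ge1$, at most $N-1$ slack items of clause $u$ are in $X$. Adding one and replacing $z_u$ by $z_{u-1}$ lowers $D$ by one. Hence $z_0\in X$.

If $(\ell,u)\in X$, then $X$ contains a slack item of the $u$th clause containing $\ell$. Remove it and replace $(\ell,u)$ by $(\ell,u-1)$, or by the null item if $u=1$. Again $D$ drops by one. Therefore $X=X_0$, and Lemma 1.1(b) applies. □

## 3. The problem $Pm\|C_{\max}$

Let $m\ge3$ be fixed. Schedules are compared lexicographically by their sorted loads. A move involving two machines is then improving if and only if it lowers the larger of their two loads. With $L_{\min}$ the smallest load, every local optimum satisfies
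$$L-p_j\le L_{\min}\quad\text{for each job $j$ on a machine with load $L$.}\tag{3.1}$$
For $k=1$ this condition characterizes $\mathscr S_2$. These are the lexicographic jump optimal schedules of [12], or the pure Nash equilibria of the load balancing game [5].

Let $k=1$ and $p_1\ge\dots\ge p_n$. The operator $op(i,\mu)$ keeps the machines of jobs $1,\dots,i-1$ and puts job $i$ on $M_\mu$. It then assigns jobs $i+1,\dots,n$ afresh, in this order, each to a currently least loaded machine. It is defined if the result lies in $\mathscr S_2$. The next proof extends the observation that the longest processing time rule yields an equilibrium [5].

**Theorem 3.1.** *For $k=1$ the operators $op(i,\mu)$ define a weakly connected polynomial secondary neighborhood.*

**Proof.** Let $\sigma^*$ be lexicographically optimal. Let $\sigma^i$ agree with $\sigma^*$ on jobs $1,\dots,i$ and be completed as above. It suffices to show $\sigma^i\in\mathscr S_2$, since $\sigma^1,\dots,\sigma^n=\sigma^*$ can then be visited from any start.

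Suppose that job $j$ on a machine with load $L$ violates (3.1) in $\sigma^i$. A machine whose highest numbered job is $l>i$ has load at most $L_{\min}+p_l$, so all its jobs satisfy (3.1). Hence $j\le i$, and all such machines have load at most $L_{\min}+p_j<L$.

The $t\ge1$ machines with load at least $L$ thus contain only jobs from $\{1,\dots,i\}$, and they have at least the same loads in $\sigma^*$. Moving $j$ to a least loaded machine of $\sigma^i$ keeps the $t-1$ largest loads and leaves all others below $L$. The result is better than $\sigma^*$, a contradiction. □

The negative results need only be proved for $m=3$. Indeed, let $A$ be the average load of a three-machine instance, and add $m-3$ machines and $m-3$ jobs of length $A$. If a new job shared its machine in a local optimum, (3.1) would give $L_{\min}\ge A$ while one load exceeds $A$. This is impossible. So each new job is alone, and the remaining machines carry a local optimum of the original instance. The added machines affect neither the makespan nor $L_{\min}$.

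**Theorem 3.2.** *Let $m\ge3$ be fixed and $k=1$, with lexicographic comparison. Unless $\mathrm P=\mathrm{NP}$, no polynomial secondary neighborhood is strongly connected.*

**Proof.** Given an instance of PARTITION, take *small* jobs $a_1,\dots,a_r$ and six jobs of lengths
$$45b,\quad40b,\quad40b,\quad20b,\quad4b,\quad4b .$$
Let $F$ consist of the $3^7$ schedules in which all small jobs share a machine.

Consider a local optimum. If two of the three longest jobs shared a machine, (3.1) would give $L_{\min}\ge40b$, although some machine has load at most $30b$. So we may assume that they are on $M_1,M_2,M_3$, in the order listed.

*Case 1: the job of length $20b$ is not on $M_1$.* Say it is on $M_2$. Since $L_{\min}\le95b/2<60b$, there is no third job on $M_2$. Without the small jobs, the loads of $M_1$ and $M_3$ are $(53b,40b)$, $(49b,44b)$ or $(45b,48b)$. They differ by more than $2b$, so (3.1) puts all small jobs on the less loaded machine. The schedule belongs to $F$.

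*Case 2: it is on $M_1$.* Then (3.1) gives $L_{\min}\ge45b$, whereas $M_2$ and $M_3$ together have load at most $90b$. So each of them has one job of length $4b$ and small jobs of total length exactly $b$.

Case 2 can occur only for a yes-instance. Conversely, a yes-instance gives a schedule of this form, with loads $65b,45b,45b$. It satisfies (3.1) and is not in $F$. Apply Lemma 1.1(a). □

**Theorem 3.3.** *Let $m\ge3$ and $k\ge2$ be fixed, with lexicographic comparison. Unless $\mathrm P=\mathrm{NP}$, no polynomial secondary neighborhood is weakly connected. This holds even if it suffices to reach a schedule of minimum makespan.*

**Proof.** Given an instance of PARTITION, put $H=10b$ and take

- $2r$ *medium* jobs, of lengths $H+a_1,\dots,H+a_r$ and $r$ times $H$;
- two *short* jobs of length $3b$;
- one job of length $G=rH+b+\frac12$.

Consider a local optimum for a no-instance, with the job of length $G$ on $M_3$. If $M_3$ had a medium job, (3.1) would give $L_{\min}\ge G$, while $M_1$ and $M_2$ together have load at most $2rH-2b<2G$. If one of $M_1,M_2$ had more than $r$ medium jobs, (3.1) would give $L_{\min}\ge rH$, while the other has load at most $rH-2b$. So each has $r$ medium jobs. Their total lengths are $rH+t$ on $M_1$ and $rH+2b-t$ on $M_2$, where $t\in[0,2b]$ is an integer different from $b$.

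If the short jobs shared a machine, (3.1) would give $L_{\min}\ge rH+3b$, while $M_1$ or $M_2$ has load at most $rH+2b$. If they were on $M_1$ and $M_2$, one of them would violate (3.1), because $rH+\max\{t,2b-t\}>G$. So one is on $M_3$ and the other, say, on $M_1$.

The load of $M_1$ now exceeds that of $M_2$ by $b+2t$. If $M_1$ has a job of length $H+a_i$, then $M_2$ has one of length $H$, and interchanging them is improving since $a_i\le t$. Hence $t=0$.

This determines the schedule up to renaming the machines and the two short jobs. Let $F$ consist of these schedules. Their makespan is $rH+4b+\frac12$. For a yes-instance we can take $t=b$ and put the short jobs on $M_1$ and $M_2$, which gives makespan $rH+4b$. Apply Lemma 1.1(b). □

## 4. The $1|prec|\sum C_i$ problem

Here $\mathscr S_1$ is the set of job sequences that respect given precedence constraints. In [2] a primary move interchanges two adjacent jobs. We allow a *shift*, which removes one job and reinserts it at any feasible position. Up to a constant, the objective is the sum, over all pairs of jobs, of the processing time of the earlier job of the pair.

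We first show that shifts can imitate changes of single variables in certain quadratic functions. Take $N$ intervals $[l_j,r_j]\subseteq[0,T]$ of length at least $2$, whose $2N$ endpoints are distinct integers. The pair $(i,j)$ *crosses* if $l_i<l_j<r_i<r_j$, and then we put
$$c_{ij}=(l_j+r_j)-(l_i+r_i).$$
Some crossing pairs, no two with a common member, are designated as *arcs*. A vector $x\in\{0,1\}^N$ is *admissible* if $x_j\le x_i$ for every arc $(i,j)$. Given integers $\mu_j$, let
$$\Phi(x)=\sum_{(i,j)\text{ crosses}}c_{ij}x_ix_j+\sum_j\mu_jx_j .$$

**Lemma 4.1.** *In time polynomial in $N$, $T$ and $\max|\mu_j|$ one can construct an instance of $1|prec|\sum C_i$ with a feasible sequence $\pi(x)$ for each admissible $x$, such that*

*(a) the value of $\pi(x)$ differs by at most $1$ from $\Phi(x)$ plus a constant;*

*(b) if $x$ and $x'$ differ in one coordinate, then $\pi(x)$ and $\pi(x')$ differ by a shift;*

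*(c) every sequence that no shift improves is of the form $\pi(x)$.*

**Proof.** The instance has a chain of $TW$ jobs, with $W$ chosen below. The chain consists of $T$ blocks of $W$ jobs, and the jobs of block $t$ have length $2T-2t+1$.

For each interval there is a *floating* job $j$. It must follow blocks $1,\dots,l_j$ and precede blocks $r_j+1,\dots,T$. Each arc $(i,j)$ adds the constraint $i\to j$. We say that $j$ is *at* $y$ if $yW$ chain jobs precede it. In $\pi(x)$, job $j$ is at $l_j$ if $x_j=1$ and at $r_j$ if $x_j=0$. This sequence is feasible exactly when $x$ is admissible, and (b) holds.

Suppose first that job $j$ has length $\bar p_j=2T-l_j-r_j$, and consider the contribution of a pair of floating jobs in $\pi(x)$. It is constant if their intervals are disjoint. It depends only on the variable of the outer interval if they are nested. It equals $\bar p_i-c_{ij}(1-x_i)x_j$ if $(i,j)$ crosses. The total is therefore
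$$\sum c_{ij}x_ix_j+\sum\kappa_jx_j+\text{const},$$
with integers $|\kappa_j|\le2TN$. Put
$$\lambda_j=\mu_j-\kappa_j,\qquad\Lambda=\max|\lambda_j|,\qquad\Gamma=2TN+\Lambda+1,\qquad W=2N^2\Gamma,$$
and let the actual lengths be
$$p_j=\bar p_j+\frac{\lambda_j}{W(r_j-l_j)} .$$
Then $|p_j-\bar p_j|<1/N^2$ and $0<p_j<2T$. The correction changes the total contribution of the floating pairs by less than $1$.

Moving $j$ to the right past one job of block $t$ changes the objective by $l_j+r_j-2t+1-(p_j-\bar p_j)$. So if $j$ is at $y$, its pairs with chain jobs contribute
$$W\varphi_j(y)+\lambda_j\frac{r_j-y}{r_j-l_j}+\text{const},\tag{4.1}$$
where $\varphi_j(y)=(y-l_j)(r_j-y)$ at integers and $\varphi_j$ is linear in between. In $\pi(x)$ this equals $\lambda_jx_j+\text{const}$, which proves (a).

Every floating job can be shifted to at least one end of its interval: the first member of an arc to the left end, and any other job to the right end. Suppose at least $\Gamma$ chain jobs separate $j$ from each end. Since $\varphi_j$ is concave with $\varphi_j(l_j+1),\varphi_j(r_j-1)\ge1$, we have $W\varphi_j(y)\ge\Gamma$. By (4.1), shifting $j$ to an end gains at least $\Gamma-\Lambda-2TN>0$.

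In a local optimum every floating job is therefore fewer than $\Gamma$ chain jobs away from an end of its interval. The endpoints are distinct and $W\ge2\Gamma$, so no other floating job lies between it and that end. The jobs of block $l_j+1$ are longer than $j$, and those of block $r_j$ are shorter. If $j$ is not at the end, moving it one position closer is thus feasible and improving. This proves (c). □

We now encode a graph by intervals. A related encoding of vertex cover, by interval orders for the weighted problem, appears in [1]. Here we must also control all local optima.

**Theorem 4.1.** *For $1|prec|\sum C_i$ with shifts as primary moves, no polynomial secondary neighborhood is weakly connected unless $\mathrm P=\mathrm{NP}$.*

**Proof.** We ask whether a graph $(V,E)$ has an independent set of size $K\le|V|$. Write each edge as an ordered pair $e=(v,w)$. We use intervals $A_v$ and $U_v$ for each vertex, intervals $B_{v,e}$, $B_{w,e}$ and $S_e$ for each edge, and one interval $Z$. Let $N$ be their number, and put
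$$\eta=9N^3,\qquad\beta=2\eta(N+1),\qquad T=2\beta .$$
The endpoints are placed as follows.

- At the integers $0,1,2,\dots$ we put, edge by edge, the left end of $S_e$, the left ends of $B_{v,e}$ and $B_{w,e}$, and the right end of $S_e$. Next come the left end of $Z$ and then the left ends of all $A_v$.
- The right end of $Z$ is $\beta$.
- At consecutive integers ending with $T$ we put, vertex by vertex, the left end of $U_v$, the right ends of $A_v$ and of all $B_{v,e}$, and the right end of $U_v$.

The arcs are the pairs $(S_e,B_{v,e})$ for $e=(v,w)$.

The crossing pairs and their coefficients, up to an error of at most $6N$, are

| crossing pair | coefficient |
|---|---|
| $S_e$ with $B_{v,e}$ and with $B_{w,e}$ | $T$ |
| $U_v$ with $A_v$ and with each $B_{v,e}$ | $T$ |
| $Z$ with each $A_v$ | $\beta$ |
| some pairs of intervals of types $A$ and $B$ | $0$ |

Write $a_v=x(A_v)$, $b_{v,e}=x(B_{v,e})$, $s_e=x(S_e)$, $u_v=1-x(U_v)$ and $z=1-x(Z)$. Admissibility means $b_{v,e}\le s_e$ for $e=(v,w)$. Define
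$$\begin{aligned}\Psi={}&T\Big(\sum_va_v(1-u_v)+\sum_e\sum_{v\in e}u_v(1-b_{v,e})+\sum_{e=(v,w)}s_eb_{w,e}\Big)\\&+\eta\Big(\sum a_v+\sum u_v+\sum b_{v,e}+\sum s_e\Big)+\beta z\Big(K-\tfrac12-\sum_va_v\Big).\end{aligned}$$
We call the terms in the first line *penalties*.

As a polynomial in $x$, $\Psi$ has the quadratic coefficients in the table, except that the products $s_eb_{v,e}$ of the arcs are missing. On admissible vectors these products equal $b_{v,e}$ and can be cancelled by linear terms. So there are polynomially bounded integers $\mu_j$ for which $\Phi$ is within $3N^3$ of $\Psi$ plus a constant. In the instance of Lemma 4.1, lowering $\Psi$ by at least $\eta$ therefore lowers the objective.

Let $F$ contain only the sequence in which all of $a_v,u_v,b_{v,e},s_e,z$ are zero. There $\Psi=0$.

Suppose $I$ is an independent set of size $K$. Set $a_v$, $u_v$ and all $b_{v,e}$ to one exactly for $v\in I$. Set $s_e=b_{v,e}$ for $e=(v,w)$, and $z=1$. All penalties vanish and $\Psi\le\eta N-\beta/2=-\eta$. So the sequence in $F$ is not optimal.

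Now take a no-instance and an admissible vector in which one of these variables equals one. The first applicable change in the following list preserves admissibility and lowers $\Psi$ by at least $\eta$.

1. If $s_e=b_{w,e}=1$ for some $e=(v,w)$, set $b_{w,e}=0$. This removes a penalty and creates at most one.
2. If $u_v=1$ and $b_{v,e}=0$ for some $v\in e$, set $u_v=0$. This also removes a penalty and creates at most one.
3. If $a_v=1$ and $u_v=0$, set $a_v=0$. This gains at least $T+\eta-\beta$.
4. Now all penalties vanish. The set $\{v\mid a_v=1\}$ is independent, because $a_v=a_w=1$ for $e=(v,w)$ would force $b_{v,e}=b_{w,e}=s_e=1$. Hence $\sum a_v\le K-1$. If $z=1$, setting $z=0$ gains at least $\beta/2$.
5. Otherwise set the first nonzero variable to zero, taking the types in the order $a,u,b,s$. This creates no penalty.

By Lemma 4.1(b) and (c) we get $\mathscr S_2\subseteq F$, and Lemma 1.1(b) applies. □

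## 5. The problem $1\|\sum T_i$

Each job now has a due date $d_i$, and the objective is $\sum(C_i-d_i)^+$, where $u^+=\max\{0,u\}$. The set of local optima in [2] is reduced by dominance constraints and a tie-breaking rule, and we keep both.

In our instances the processing times are distinct, and $p_i>p_j$ implies $d_i<d_j$. Then there are no dominance constraints, and the rule of [2, Definition 4.1] reads as follows.

> **(R)** If jobs $i,j$ with $p_i>p_j$ are adjacent and the first of them starts at time $T$, then $i$ comes first if and only if $T+p_i\le d_j$.

The order prescribed by (R) is never worse than the opposite one, and it is strictly better when it puts $j$ first [2, Lemma 4.2]. So an optimal sequence with the fewest pairs out of due date order satisfies (R).

Let $\mathscr S_2$ consist of those local optima of [2] that cannot be improved by removing at most $k$ jobs and reinserting them anywhere. As in the NP-hardness proofs [4, 6], our instances contain pairs of nearly equal jobs, of which one is to be early and one late.

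**Theorem 5.1.** *For $1\|\sum T_i$ with reinsertion of at most $k$ jobs, where $k\ge3$ is fixed, no polynomial secondary neighborhood is weakly connected unless $\mathrm P=\mathrm{NP}$.*

**Proof.** Given an instance of PARTITION, put
$$K=10rb,\quad\varepsilon=\frac1{4b},\quad H=Kr(r+1)+2b+1,\quad D=(r+1)H+\frac{Kr(r+1)}2+b .$$
There are $2r+1$ *large* jobs $(c,\alpha)$: the job $x=(0,0)$, and the jobs $(c,0)$ and $(c,a_c)$ for $c=1,\dots,r$. We call $c$ the *class* of the job and set
$$p_{(c,\alpha)}=H+cK+\alpha,\qquad d_{(c,\alpha)}=D-\tfrac12c^2K-(c+\varepsilon)\alpha .$$
One further job $y$ has $p_y=\frac12$ and $d_y=D+\frac12$. Longer jobs have strictly earlier due dates, as required.

All due dates lie in $[(r+1)H,(r+2)H)$, and any $r$ large jobs together with $y$ take less than $(r+1)H$. So in every sequence the first $r$ large jobs are *early* and the last $r$ are *late*. Let $s=(c_0,\alpha_0)$ be the remaining large job, and let $(c_t,\alpha_t)$ be the $t$th late job.

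If (R) holds, the early jobs are in due date order, $c_1\le\dots\le c_r$, and $y$ is adjacent to $s$. Indeed, (R) forbids $y$ directly before an early job and directly after a late one. Put $S=\alpha_1+\dots+\alpha_r\le2b$. The pair $\{s,y\}$ is completed at time
$$Z=D+K\sum_{t=1}^r(t-c_t)+b+\tfrac12-S .\tag{5.1}$$

If $y$ directly precedes $s$, then $y$ is on time. The total tardiness is then the sum of $C_j-d_j$ over $s$ and the late jobs, plus $(d_s-Z)^+$. This sum equals a constant minus $\sum_{t=0}^r\big(t\,p_{(c_t,\alpha_t)}+d_{(c_t,\alpha_t)}\big)$. Omitting a fixed constant from now on, the value of the sequence is
$$f=\sum_{t=0}^r\Big[\tfrac12K(c_t-t)^2+(c_t-t+\varepsilon)\alpha_t\Big]+(d_s-Z)^+ .\tag{5.2}$$
If $y$ directly follows $s$, the value is at least $f-\frac12$.

Call the sequence *regular* if $c_t=t$ for $t=0,\dots,r$. Then $s=x$, and the two orders of $x$ and $y$ give the values
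$$\varepsilon S+(S-b-\tfrac12)^+\quad\text{for }(y,x),\qquad\varepsilon S+|S-b|-\tfrac12\quad\text{for }(x,y).\tag{5.3}$$
Let $F$ contain only the regular sequence with $S=0$, order $(y,x)$ and the early jobs in due date order. Its value is $0$. For a yes-instance, $S=b$ with order $(x,y)$ gives $-\frac14$, so $F$ contains no optimal sequence.

Now take a no-instance and $\pi\in\mathscr S_2$. Interchanging two large jobs and placing $y$ directly before the middle large job is a primary move. It cannot lower $f$ by more than $\frac12$. This excludes each of the following cases.

*Case 1: $c_t>t$ for some $t\ge1$.* Take the first such $t$. No late job has class $t$, so one of the two jobs of class $t$ is early. Interchange it with the $t$th late job. The sum in (5.2) drops by at least $K/2-1$, and $Z$ increases.

*Case 2: $c_t\le t$ for all $t\ge1$, and $c_t<t$ for some $t$.* Take the last such $t$. Again no late job has class $t$, and we make the same interchange. The sum drops by at least $K/2-2rb-1$. By (5.1), the last term of (5.2) is afterwards at most $b$. So $f$ drops by at least $2rb-1\ge1$.

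*Case 3: $c_t=t$ for all $t\ge1$, and $s\ne x$.* Then $x$ is early. Interchanging $x$ and $s$ lowers $f$ by at least $K/2-b$.

Hence $\pi$ is regular. Its $S$ is a subset sum of the $a_c$, so $S\ne b$, and by (5.3) the value of $\pi$ is at least $f$. If $S>0$, interchange a late job $(t,a_t)$ with the early job $(t,0)$ and place $y$ directly before $x$. This lowers $S$, and by (5.3) it improves $\pi$. So $S=0$, and (5.3) forces the order $(y,x)$. Thus $\pi\in F$, and Lemma 1.1(b) applies. □

## 6. Concluding remarks

For $P2\|C_{\max}$ the connectivity theorem of [2] extends from moves of one job to moves of two, and no further unless $\mathrm P=\mathrm{NP}$. The obstacle is not the size of the search space. In Theorems 2.2, 3.3, 4.1 and 5.1 the no-instances have a single local optimum up to symmetry, and a weakly connected neighborhood would have to reveal in one step whether there is another.

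Three cases are not settled here. For $m\ge3$ we used lexicographic comparison, and comparison by makespan alone gives a larger set $\mathscr S_2$ to which our proofs do not apply. For $1|prec|\sum C_i$, shifts over a bounded number of positions lie between [2] and Theorem 4.1. For $1\|\sum T_i$, reinsertion of one or two jobs lies between [2] and Theorem 5.1.
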